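# A SHORT DESCENT PROOF OF THE EQUIVALENCE OF WELL-POSEDNESS FOR VECTOR VARIATIONAL INEQUALITIES AND CONVEX VECTOR OPTIMIZATION ON BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Huang showed that, for cone-convex differentiable objectives on a bounded closed convex subset of a Banach space, a family of vector optimization problems is parametrically well-posed exactly when the associated family of Stampacchia vector variational inequalities is. We give a short self-contained proof which uses no variational principle and no scalarization, and which dispenses with their assumptions of closed level sets and boundedness from below. Keeping these two assumptions, we also prove without convexity that well-posedness passes from the inequalities to the optimization problems. For well-posedness in the generalized sense this nonconvex implication is false in general, but it holds when the objective is jointly continuous.

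*Mathematics Subject Classification*: 49J40, 49K40, 90C29, 90C31.

*Key words and phrases*: Vector variational inequality, Vector optimization problem, Parametric well-posedness, Descent method.

## 1. Introduction

A variational problem is well-posed when it has a solution and its approximate solutions are forced to approach it. The notion goes back to Tykhonov [15] for scalar minimization. Lucchetti and Patrone [13] related it to variational inequalities, and Lignola and Morgan [12] treated problems depending on a parameter. For vector problems, well-posedness has been studied through scalarization [14] and through variational inequalities of differential type [3].

Fang and Huang [7, Theorems 3.7-3.10] carried the parametric theory over to ordered Banach spaces. Their main result is the equivalence, for convex differentiable objectives on a bounded feasible set, of the parametric well-posedness of a vector optimization problem and that of its Stampacchia inequality. The difficulty is to find an approximate solution of the inequality near each approximate solution of the optimization problem. For this they quote a vector form of Ekeland's principle [5] from X. X. Huang [11], whose hypotheses involve a nonlinear scalarization. We know of no earlier proof in this generality that avoids such a principle. For scalar convex functions one proximal step can replace it, as in the recent work [4], but that step needs a minimizer, which may fail to exist in a general Banach space.

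In this paper we prove the equivalence directly from the definitions. Starting at an approximate solution of the optimization problem, we repeatedly take a descent step of size $1/m$, always with the least possible integer $m$. The sizes are summable, so the iterates converge. A step available at the limit would have been available at all late iterates, which summability forbids. This is Lemma 3.2, and the rest follows in a few lines. Its relation to the usual proofs of Ekeland's principle is described in Remark 3.1.

Section 3 contains the whole proof of the equivalence. Section 4 is included because Theorems 3.8 and 3.10 of [7] are stated without convexity, although the argument given for them uses a lemma that requires it. We prove the first exactly as stated. We show that the second is false as stated, and we give a corrected version. The results of [7] on Minty inequalities and on variational inequality constraints are not considered here.

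## 2. Preliminaries and Notations

The setting is that of [7]. Let $X$ and $Y$ be real Banach spaces, $K\subset X$ a nonempty closed convex set, and $P$ a metric space. Let $C\subset Y$ be a pointed closed convex cone, and fix $e\in\operatorname{int}C$. We write

$$a\le_C b\iff b-a\in C,\qquad a<_C b\iff b-a\in\operatorname{int}C.$$

Since $C+\operatorname{int}C\subset\operatorname{int}C$, such inequalities can be added and chained, and the result is strict if one of them is. Strict inequalities survive small perturbations, and nonstrict ones pass to the limit.

We call $f$ *differentiable* if it is a $Y$-valued mapping which is Gâteaux differentiable on an open set containing $K$, with $f'(x)\in L(X,Y)$. This includes the Fréchet case. It gives

$$\lim_{t\downarrow0}\frac{f(x)-f(x+t(y-x))}{t}=\langle f'(x),x-y\rangle,\qquad \forall x,y\in K. \tag{1}$$

**Definition 2.1.** A mapping $f:K\to Y$ is *$C$-convex* if
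$$f(x+t(y-x))\le_C(1-t)f(x)+tf(y),\qquad\forall x,y\in K,\ t\in[0,1].$$
It is *$C$-lower level closed* if $\{x\in K:f(x)\le_C a\}$ is closed for each $a\in Y$.

**Definition 2.2.** Let $f$ be differentiable and $\epsilon\ge0$. A point $x\in K$ is called

(i) *$\epsilon$-efficient* for $f$ if no $y\in K$ satisfies $f(y)+\epsilon e<_C f(x)$;

(ii) *$\epsilon$-stationary* for $f$ if no $y\in K$ satisfies $\epsilon e<_C\langle f'(x),x-y\rangle$.

Both properties persist when $\epsilon$ is increased.

From now on, $F(p,\cdot)$ is a differentiable mapping for each $p\in P$. No continuity in $p$ is assumed unless stated. The vector optimization problem $\mathrm{VOP}(p)$ asks for the $0$-efficient, that is, weakly efficient, points of $F(p,\cdot)$. The Stampacchia vector variational inequality $\mathrm{VVI}(p)$, with operator $A(p,u)=F'_u(p,u)$, asks for its $0$-stationary points. We denote the solution sets by $W(p)$ and $S(p)$ respectively.

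**Definition 2.3.** Let $p_n\to p$. A sequence $\{x_n\}\subset K$ is *minimizing* (respectively, *approximating*) along $\{p_n\}$ if there are numbers $\epsilon_n\ge0$ with $\epsilon_n\to0$ such that each $x_n$ is $\epsilon_n$-efficient (respectively, $\epsilon_n$-stationary) for $F(p_n,\cdot)$.

Replacing $\epsilon_n$ by $\epsilon_n+1/n$, we may always take $\epsilon_n>0$.

**Definition 2.4.** The family $\{\mathrm{VOP}(p):p\in P\}$ is

(i) *parametrically well-posed* if each $W(p)$ is a singleton and, whenever $p_n\to p$, every minimizing sequence along $\{p_n\}$ converges to the point of $W(p)$;

(ii) *parametrically well-posed in the generalized sense* if each $W(p)$ is nonempty and, whenever $p_n\to p$, every minimizing sequence along $\{p_n\}$ has a subsequence with limit in $W(p)$.

The two notions for $\{\mathrm{VVI}(p):p\in P\}$ are obtained by replacing $W(p)$ with $S(p)$ and "minimizing" with "approximating".

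## 3. Parametric Well-posedness for Convex Vector Optimization

In this section we prove the equivalence. We begin with two standard consequences of (1); compare [2] and [7, Lemma 3.2 and Theorem 3.7].

**Lemma 3.1.** *Let $f$ be differentiable and $\epsilon\ge0$.*

(i) *If $x\in K$ is not $\epsilon$-stationary, then there is $y\in K$ such that*
$$f(x+t(y-x))+t\epsilon e<_C f(x)\quad\text{for all small }t>0.$$
*In particular, every $0$-efficient point is $0$-stationary.*

(ii) *If $f$ is $C$-convex, then every $\epsilon$-stationary point is $\epsilon$-efficient, and $f$ is $C$-lower level closed.*

*Proof.* (i) Choose $y\in K$ with $\epsilon e<_C\langle f'(x),x-y\rangle$. The quotient in (1) satisfies the same strict inequality for small $t$.

(ii) By convexity, the quotient in (1) is at least $f(x)-f(y)$ for $0<t\le1$. Hence
$$f(x)-f(y)\le_C\langle f'(x),x-y\rangle,\qquad\forall x,y\in K,$$
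which gives the first assertion. If $y_n\to x$ in $K$ and $f(y_n)\le_C a$, it also gives $f(x)\le_C a+\langle f'(x),x-y_n\rangle$. In the limit, $f(x)\le_C a$. ■

**Theorem 3.1.** *Suppose that every $F(p,\cdot)$ is $C$-convex. If $\{\mathrm{VOP}(p):p\in P\}$ is parametrically well-posed, then so is $\{\mathrm{VVI}(p):p\in P\}$. The same holds in the generalized sense.*

*Proof.* By Lemma 3.1, $W(p)=S(p)$ and every approximating sequence is minimizing. ■

The opposite implication rests on the next lemma, in which convexity of $f$ plays no role.

**Lemma 3.2.** *Let $\operatorname{diam}K<D<\infty$, let $f$ be differentiable and $C$-lower level closed, and let $\epsilon>0$. If $u\in K$ is $\epsilon^2$-efficient, then the set*
$$B=\{x\in K:\|x-u\|\le D\epsilon\}$$
*contains an $\epsilon$-stationary point.*

*Proof.* Suppose it does not. By Lemma 3.1(i) with $t=1/m$, for each $x\in B$ there are an integer $m\ge1$ and a point $z\in K$ such that

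$$\|z-x\|<\frac Dm,\qquad f(z)+\frac{\epsilon}{m}\,e<_C f(x). \tag{2}$$

Put $x_0=u$. Given $x_k\in B$, let $(m_k,x_{k+1})$ be a pair $(m,z)$ satisfying (2) at $x=x_k$ with $m$ as small as possible. Writing $s_k=1/m_0+\dots+1/m_k$ and adding, we get

$$\|x_{k+1}-u\|<Ds_k,\qquad f(x_{k+1})+\epsilon s_k\,e<_C f(u).$$

Since $u$ is $\epsilon^2$-efficient, the second inequality forces $s_k<\epsilon$. The first then gives $x_{k+1}\in B$, so the construction continues.

Thus $\sum_k 1/m_k\le\epsilon$. As $\|x_{k+1}-x_k\|<D/m_k$, the sequence $\{x_k\}$ is Cauchy and converges to some $\bar x\in B$. The values $f(x_k)$ decrease and the lower level sets are closed, so $f(\bar x)\le_C f(x_k)$ for all $k$.

Take a pair $(m,z)$ satisfying (2) at $x=\bar x$. Because $x_k\to\bar x$ and $f(\bar x)\le_C f(x_k)$, the same pair satisfies (2) at $x=x_k$ for all large $k$. Hence $m_k\le m$ for all large $k$, contradicting $\sum_k1/m_k<\infty$. ■

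**Corollary 3.1.** *Suppose that $K$ is bounded and every $F(p,\cdot)$ is $C$-lower level closed. For each minimizing sequence $\{u_n\}$ along $\{p_n\}$ there is an approximating sequence $\{v_n\}$ along $\{p_n\}$ with $\|v_n-u_n\|\to0$.*

*Proof.* Choose $\epsilon_n>0$ with $\epsilon_n\to0$ such that $u_n$ is $\epsilon_n^2$-efficient for $F(p_n,\cdot)$. Apply Lemma 3.2 to each $F(p_n,\cdot)$, with the same $D$. ■

**Theorem 3.2.** *Suppose that $K$ is bounded and every $F(p,\cdot)$ is $C$-convex. Then $\{\mathrm{VOP}(p):p\in P\}$ is parametrically well-posed if and only if $\{\mathrm{VVI}(p):p\in P\}$ is. The same holds in the generalized sense.*

*Proof.* One direction is Theorem 3.1. For the other, Lemma 3.1 shows that $W(p)=S(p)$ and that Corollary 3.1 applies. So every minimizing sequence differs from an approximating sequence by a sequence tending to zero. If the approximating sequence, or a subsequence of it, converges to a point of $S(p)=W(p)$, the minimizing sequence does the same. ■

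**Remark 3.1.** The estimate in Lemma 3.2 is not new. It follows from Ekeland's principle and is implicit in the proof of [7, Theorem 3.8]. The ingredients of our proof are also familiar. Moving toward a point of $K$ is the step of Frank and Wolfe [9]. Taking the largest step from a discrete list that gives sufficient decrease is Armijo's rule [1], used for vector problems in [8]. A greedy iteration followed by completeness also underlies the usual proof of Ekeland's principle; see [6] and the "big steps" proof in [10, Section 3.2].

That proof puts an auxiliary partial order on the domain, nearly minimizes a real function over each of a sequence of nested closed sets, and shows that the sets shrink to a point. Here the only thing minimized is the integer $m$, and the strict inequalities (2) carry a step from the limit back to the iterates. This removes the auxiliary order, the nested sets and the approximate infima. Since no infimum of values of $f$ is taken, it also removes the scalarization.

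## 4. Parametric Well-posedness without Convexity

In this section we work under the hypotheses printed in [7, Theorems 3.8 and 3.10]. With
$$\xi(a)=\min\{t\in\mathbb R:a\le_C te\},\qquad a\in Y,$$
they read as follows, differentiability being our standing assumption.

**(H)** $K$ is bounded and, for every $p\in P$, the mapping $F(p,\cdot)$ is $C$-lower level closed and $\xi(F(p,\cdot))$ is bounded below on $K$.

Corollary 3.1 still applies, and $W(p)\subset S(p)$ by Lemma 3.1(i). However, the existence of a weakly efficient point now needs a proof.

**Lemma 4.1.** *Assume* (H), *and let $\{\mathrm{VVI}(p):p\in P\}$ be parametrically well-posed in the generalized sense. Then $W(p)\neq\emptyset$ for every $p\in P$.*

*Proof.* Put $f=F(p,\cdot)$ and $b=\inf_{y\in K}\xi(f(y))\in\mathbb R$. No $y\in K$ satisfies $f(y)<_C be$, since this inequality would remain true with $b$ slightly decreased. Consequently, for $x\in K$ and $\alpha\ge0$,

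$$f(x)\le_C(b+\alpha)e\quad\Longrightarrow\quad x\text{ is }\alpha\text{-efficient}. \tag{3}$$

Choose $u_n\in K$ with $f(u_n)\le_C(b+1/n)e$. By (3), $\{u_n\}$ is minimizing along the constant sequence $p_n=p$. By Corollary 3.1 and the assumed well-posedness, a subsequence converges to some $x\in K$. Closedness of the lower level sets gives $f(x)\le_C(b+1/n)e$ for every $n$, and so $f(x)\le_C be$. By (3), $x\in W(p)$. ■

The following is [7, Theorem 3.8] as stated there.

**Theorem 4.1.** *Assume* (H). *If $\{\mathrm{VVI}(p):p\in P\}$ is parametrically well-posed, then so is $\{\mathrm{VOP}(p):p\in P\}$.*

*Proof.* Write $S(p)=\{x_p\}$. Well-posedness implies well-posedness in the generalized sense, so Lemmas 4.1 and 3.1(i) give $\emptyset\ne W(p)\subset S(p)$. Thus $W(p)=\{x_p\}$. If $p_n\to p$, every approximating sequence along $\{p_n\}$ converges to $x_p$. By Corollary 3.1, so does every minimizing sequence. ■

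Theorem 3.10 of [7] asserts the same implication in the generalized sense. If convexity is understood there, it is contained in Theorem 3.2. Under (H) alone it is false.

**Example 4.1.** Let $X=Y=\mathbb R$, $C=[0,\infty)$, $e=1$, $K=[-1,1]$, $P=[0,1]$, and
$$F(0,x)=x^3,\qquad F(p,x)=x^2\quad(p>0).$$
Then (H) holds, $S(0)=\{-1,0\}$, and $S(p)=\{0\}$ for $p>0$.

Let $p_n\to p$, and let $\{x_n\}$ be approximating along $\{p_n\}$ with tolerances $\epsilon_n$. If $p_n>0$, the choice $y=0$ in Definition 2.2(ii) gives $2x_n^2\le\epsilon_n$. If this happens for infinitely many $n$, a subsequence tends to $0\in S(p)$. Otherwise $p=0$, and the choice $y=-1$ gives $0\le3x_n^2(x_n+1)\le\epsilon_n$ for large $n$. Then a subsequence tends to $-1$ or to $0$, both of which lie in $S(0)$. Hence $\{\mathrm{VVI}(p):p\in P\}$ is parametrically well-posed in the generalized sense.

On the other hand, the sequence $u_n=0$ is minimizing along $p_n=1/n$, while $W(0)=\{-1\}$. So $\{\mathrm{VOP}(p):p\in P\}$ is not parametrically well-posed in the generalized sense.

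Either of two additional assumptions restores the conclusion.

**Theorem 4.2.** *Assume* (H), *and suppose that $S(p)\subset W(p)$ for all $p\in P$, or that $F$ is continuous on $P\times K$. If $\{\mathrm{VVI}(p):p\in P\}$ is parametrically well-posed in the generalized sense, then so is $\{\mathrm{VOP}(p):p\in P\}$.*

*Proof.* Each $W(p)$ is nonempty by Lemma 4.1. Let $p_n\to p$, and let $\{u_n\}$ be minimizing along $\{p_n\}$ with tolerances $\epsilon_n$. By Corollary 3.1, after passing to a subsequence we have $u_n\to x\in S(p)$. In the first case $x\in W(p)$ at once. In the second, an inequality $F(p,y)<_C F(p,x)$ with $y\in K$ would give
$$F(p_n,y)+\epsilon_ne<_C F(p_n,u_n)$$
for large $n$. This contradicts the $\epsilon_n$-efficiency of $u_n$, so again $x\in W(p)$. ■
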